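\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
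\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE Polylogarithmic Regret and Disturbance in Tabular Quantum Reinforcement Learning on a Single Measured Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known quantum reinforcement learning (RL) algorithms with logarithmic regret use operations that an online agent lacks: they invert the transition oracle, or they make calls whose outputs never become the next state. We show that neither is needed in tabular Markov decision processes (MDPs). In our protocol the oracle is called once per step, forward and at the current state. Its output is measured at once and is the next state, and there are no resets. The agent only prepares the $N$-dimensional register on which the oracle acts, possibly entangled with a noiseless memory. Since this can bias a transition, we also bound the \emph{disturbance}, the sum over all steps of the total variation distance between the actual and the true transition law. For $S$ states, $A$ actions, known rewards, and a known bound $H$ on the bias span, we give an algorithm whose regret and disturbance over $T$ steps are both at most $\poly(S,A,H,N)\log T\log\log T$ at constant confidence. Here $N=S$ for the standard oracle. Conversely, for $S\ge3$ and $A\geq 2$, every agent with disturbance at most $D$ has worst-case regret $\Omega\big(\sqrt{T/(1+D/A)}\,e^{-\cO(D/(AN))}\big)$. For fixed problem size, the disturbance needed to beat $\sqrt T$ by a polynomial factor is therefore $\log T$, up to a factor $\log\log T$.
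\end{abstract}

\section{Introduction}

An agent in online reinforcement learning (RL) learns from the same transitions that it has to live with. Its performance is measured by \emph{regret}. In a Markov decision process (MDP), the worst-case regret of a classical agent over $T$ steps grows as $\sqrt T$ \citep{jaksch}, because $n$ observed transitions determine a probability only to within $1/\sqrt n$.

Quantum amplitude estimation reaches accuracy $1/n$ with $n$ oracle calls \citep{bhmt}. \citet{wan} used this to obtain logarithmic regret in bandits, and \citet{zhong} and \citet{ganguly23} brought the idea to episodic MDPs. The stated aim of \citet{zhong} was a quantum speedup for \emph{online} exploration, without a generative model.

Amplitude estimation is hard to reconcile with that aim. It runs the transition backward as well as forward, leaves the next state unmeasured, and deliberately moves the distribution of that state far from the true one. Its calls are thus not steps along a trajectory, and the regret assigned to them is a convention. For reasons of this kind, \citet{adl} moved all quantum calls into separate simulator phases that incur no regret. This leaves the basic question open:
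\begin{center}
\emph{Can a quantum agent beat $\sqrt T$ regret when every oracle call\\ is a real, measured, irreversible step of the MDP?}
\end{center}

\paragraph{Contributions.}
We keep the transition oracle of \citet{zhong} and restrict its use. It is called once per step, forward, at the current classical state and action. The environment measures the output, and the trajectory continues from the result. The agent's only quantum access is to supply the oracle's target register, which has dimension $N$ and is normally blank. A non-blank register can bias the transition, so we account for this bias through the \emph{disturbance} (Definition~\ref{def:dist}). For tabular MDPs with known rewards and a known bound $H$ on the bias span, we prove the following.
\begin{itemize}[leftmargin=*]
\item The algorithm Interferometric UCRL has regret and disturbance at most $\poly(S,A,H,N)\log T\log\log T$ at constant confidence (Theorem~\ref{thm:upper}). With a suitable confidence parameter, the expected reward that it actually collects is within $\poly(S,A,H,N)\log^2T$ of optimal. It keeps one noiseless qubit per state-action pair and needs no knowledge of how the oracle acts on non-blank inputs.
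\item For $S\ge3$ and $A\ge2$, disturbance at most $D$ forces worst-case regret $\Omega\big(\sqrt{T/(1+D/A)}\,e^{-\cO(D/(AN))}\big)$, whatever the agent's quantum memory (Theorem~\ref{thm:lower}). So an agent that leaves the MDP exactly intact cannot beat $\sqrt T$. For fixed problem size, our disturbance is optimal up to a factor $\log\log T$.
\end{itemize}
Without quantum memory, regret is $\Omega(\sqrt T)$ at any level of disturbance (Proposition~\ref{prop:memory}), so the gain does not come from steering the environment. To our knowledge, Theorem~\ref{thm:upper} is the first worst-case regret bound below $\sqrt T$ for general tabular MDPs in which every quantum call is a measured step of the agent's own trajectory.

\paragraph{Challenges and Technical Overview.} There are three difficulties.
\begin{itemize}[leftmargin=*]
\item Each output is measured, so the signal must accumulate somewhere else.
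\item The agent may only use inputs that nearly preserve the transition law. Which inputs these are depends on the unknown oracle.
\item The lower bound must cover agents that hold their knowledge of the oracle as an unmeasured quantum state and use it to prepare later inputs.
\end{itemize}
We address them as follows.
\begin{itemize}[leftmargin=*]
\item For any choice of one phase per next state, some input produces exactly the true transition law with those phases attached. A memory qubit chooses coherently between the blank input and a guess at this input. After seeing the next state, the agent cancels the predicted phase. What remains is the error of the guess, and it adds up coherently over visits (Lemma~\ref{lem:interfere}).
\item The error that this experiment measures also bounds the bias that it causes (Lemma~\ref{lem:faithful}). We therefore probe only with guesses that passed all earlier tests. Halving an error $\eps$ takes order $1/\eps$ visits, each with bias of order $\eps$, so each halving has a cost independent of $\eps$.
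\item We give the oracle a random action on non-blank inputs and view the agent's state as a polynomial in that randomness. A Dirichlet-type potential shows that each doubling of the degree costs $\Omega(N)$ transitions that have probability zero in the true MDP (Lemma~\ref{lem:potential}). A state of low degree carries little more information than classical samples do.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\textbf{Average-Reward Markov Decision Processes.}
An MDP has states $\cS=\{0,\dots,S-1\}$ with $S\ge2$, actions $\cA=\{1,\dots,A\}$, an unknown kernel $P$, and a known reward $R\colon\cS\times\cA\to[0,1]$. We write $Pb(s,a)=\sum_oP(o\mid s,a)b(o)$, and $\TV(p,q)=\max_{B\subseteq\cS}(p(B)-q(B))$. The number of steps $T\ge2$ is known.

\begin{assumption}\label{ass:span}
The agent knows a number $H\ge1$ for which there are $g^*\in[0,1]$ and $b^*\colon\cS\to[0,H]$ with
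\[
g^*+b^*(s)=\max_{a\in\cA}\{R(s,a)+Pb^*(s,a)\}\qquad\text{for all }s\in\cS .
\]
\end{assumption}

Here $g^*$ is the optimal long-run average reward. The assumption holds in a weakly communicating MDP if $H$ bounds the span of the optimal bias, and in a communicating MDP if $H$ bounds the diameter \citep{puterman,regal}. Fix such a pair $(g^*,b^*)$. The regret of a trajectory is the sum of its Bellman gaps:
\[
\Reg(T)=\sum_{t=1}^T\gap(s_t,a_t),\qquad
\gap(s,a)=g^*+b^*(s)-R(s,a)-Pb^*(s,a)\in[0,H+1].
\]
Lemma~\ref{lem:reward} relates it to the reward collected.

\paragraph{Episodic MDPs.} An episodic MDP with horizon $H$ and initial state $s_1$ is a special case with states $(h,s)$, in which step $H$ leads back to $(1,s_1)$. Assumption~\ref{ass:span} holds with $g^*=V_1^*(s_1)/H$ and $b^*(h,s)=V_h^*(s)+(h-1)g^*$. The gap is then $V_h^*(s)-Q_h^*(s,a)$. Its sum over an episode played with policy $\pi$ has mean $V_1^*(s_1)-V_1^\pi(s_1)$.

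\section{Quantum Reinforcement Learning on a Measured Trajectory}

\subsection{Quantum Computing}

A register of dimension $N$ has state space $\CC^N$ with basis $\ket0,\dots,\ket{N-1}$. We call $\ket0$ the \emph{blank} state. Inner products are conjugate-linear in the first argument. A \emph{projective measurement} is a family of mutually orthogonal projectors $\Pi_o$, possibly zero, that sum to the identity. On a unit vector $x$ it returns $o$ with probability $\|\Pi_ox\|^2$. For a qubit with density matrix $\rho$, the Pauli measurements $X$ and $Y$ return signs with means $2\re\rho_{10}$ and $2\im\rho_{10}$. If two unit vectors have inner product $\gamma$, the probability of any measurement event differs between them by at most $\sqrt{1-|\gamma|^2}$. All quantum operations are noiseless.

\subsection{Measured Quantum Environments}

The transition oracle of \citet{zhong} applies, for each pair $(s,a)$, a unitary on $\CC^S$ with
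\[
U_{s,a}\ket0=\sum_{o\in\cS}\sqrt{P(o\mid s,a)}\,\ket o .
\]
Applying $U_{s,a}$ and reading the next state amounts to measuring the input with the projectors $U_{s,a}^\dagger\ket o\bra oU_{s,a}$. This measurement is all that we use.

\begin{definition}[Measured environment]
A measured environment of dimension $N$ for an MDP assigns to each pair $(s,a)$ an unknown projective measurement $\{\Pi_{s,a,o}\}_{o\in\cS}$ on $\CC^N$ with $\bra0\Pi_{s,a,o}\ket0=P(o\mid s,a)$.
\end{definition}

The oracle above has $N=S$. Larger $N$ covers oracles with work registers that are discarded after the call.

\subsection{Online Exploration Problem}

The interaction is one trajectory from an arbitrary initial state. Step $t$ proceeds as follows.
\begin{enumerate}
\item The agent sees $s_t$, chooses a classical action $a_t$, and receives $R(s_t,a_t)$.
\item It hands over one register of dimension $N$, which may be entangled with its memory.
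\item The environment measures the register with $\{\Pi_{s_t,a_t,o}\}_o$ and destroys it. The outcome is $s_{t+1}$.
\end{enumerate}
Between calls the agent may process and measure its memory. If it always supplies $\ket0$, this is classical online RL. Other inputs may change the law of the next state, and we keep track of the total change.

\begin{definition}[Disturbance]\label{def:dist}
Let $\cF_t$ be the whole classical record just before call $t$, including $s_t$, $a_t$, and the agent's private measurement results. Let $Q_t$ be the law of $s_{t+1}$ given $\cF_t$ in the true environment. Then
\[
\Dist(T)=\sum_{t=1}^T\TV\big(Q_t,P(\cdot\mid s_t,a_t)\big).
\]
\end{definition}

The $t$-th term is the probability that step $t$ differs from a true transition under the best coupling. Small disturbance ensures that regret reflects the reward actually received.

\begin{lemma}\label{lem:reward}
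Every agent satisfies $\big|Tg^*-\EE\sum_{t\le T}R(s_t,a_t)-\EE\,\Reg(T)\big|\le H\big(1+\EE\,\Dist(T)\big)$.
\end{lemma}
\begin{proof}
The quantity inside the absolute value equals $\EE\sum_t[Pb^*(s_t,a_t)-b^*(s_t)]$. Replacing $Pb^*(s_t,a_t)$ by $\EE[b^*(s_{t+1})\mid\cF_t]$ changes it by at most $H\,\EE\,\Dist(T)$. The new sum telescopes.
\end{proof}

\section{Warmup: Learning from One Measured Transition}\label{sec:warmup}

Fix one pair $(s,a)$, with projectors $\Pi_o$ and transition law $p$. Let $W_*\in\CC^{N\times S}$ be the matrix with columns $\Pi_o\ket0$, so that
\[
W_*\one=\ket0,\qquad W_*^\dagger W_*=\diag(p).
\]
A \emph{phase vector} is a vector $\chi\in\CC^S$ whose entries have modulus one. For each such $\chi$, the unit vector $W_*\chi$ has outcome law exactly $p$. These inputs cause no disturbance, but the agent does not know them. It can, however, compare a guess $x$ with $W_*\chi$.

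\paragraph{Interference experiment.}
Let $0<\|x\|\le1$. The experiment $\mathrm{Probe}(\chi,x,L)$ lasts for $L$ visits to the pair.
\begin{enumerate}
\item Put a memory qubit in the state $(\ket0+\ket1)/\sqrt2$.
\item At each visit, prepare the register coherently in the state $\ket0$ if the qubit is $0$, and in the state $x/\|x\|$ if it is $1$. On seeing the next state $o$, apply $\diag(1,\overline{\chi_o})$ to the qubit.
\item After $L$ visits, measure $X$ or $Y$ on the qubit and multiply the resulting sign by $\|x\|^L$.
\end{enumerate}

\begin{lemma}[Interference]\label{lem:interfere}
Let $\lambda=\ip{W_*\chi}{x}$. The output of $\mathrm{Probe}(\chi,x,L)$ lies in $[-1,1]$. Its mean is $\re\lambda^L$ for the $X$ measurement and $\im\lambda^L$ for the $Y$ measurement. At each visit, the law of the next state given the earlier outcomes is a mixture of $p$ and the outcome law of $x/\|x\|$.
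\end{lemma}
\begin{proof}
Put $x_0=\ket0$ and $x_1=x/\|x\|$. On outcome $o$, the entry $\rho_{jk}$ of the qubit's unnormalized density matrix is multiplied by $\ip{x_k}{\Pi_ox_j}$. Taking the trace gives the last claim. After the phase correction and a sum over $o$, one visit multiplies $\rho_{10}$ by $\sum_o\overline{\chi_o}\ip{x_0}{\Pi_ox_1}=\lambda/\|x\|$. Initially $\rho_{10}=1/2$.
\end{proof}

As an example, let the oracle be the rotation of $\CC^2$ by $\theta$, so that $p(1)=\sin^2\theta$. Let $W$ be the matrix that $W_*$ would be for a guessed angle $\theta'$. For $\chi=(1,i)$ and $x=W\chi$, a direct calculation gives
\[
\lambda=\cos^2(\theta-\theta')+i\,(\sin^2\theta'-\sin^2\theta).
\]
An error $\eps$ in the probability turns the qubit by about $\eps$ per visit. It becomes visible after about $1/\eps$ visits, although every next state has been measured.

\paragraph{Candidates.} In general, our guesses come from the compact convex set
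\[
\cC_0=\Big\{(W,q)\in\CC^{N\times S}\times\RR^S:\ W\one=\ket0,\ \ W^\dagger W\preceq\diag(q),\ \ \textstyle\sum_oq_o=1\Big\},
\]
which contains $(W_*,p)$. For each candidate, $q$ is a distribution and $\|W\chi\|\le1$ for every phase vector $\chi$. We need only a few phase vectors. Fix an odd prime $\ell\in[S,2S]$ and let
\[
\cX=\Big\{\big(e^{2\pi i(\alpha o+\beta o^2)/\ell}\big)_{o\in\cS}:\ \alpha,\beta\in\{0,\dots,\ell-1\}\Big\}.
\]
Call $(W,q)\in\cC_0$ \emph{$\eps$-accurate} if $|1-\ip{W_*\chi}{W\chi}|\le\eps$ for all $\chi\in\cX$. This is the quantity that the experiment measures.

Accuracy $\eps$ bounds the distance between $W\chi$ and $W_*\chi$ only by $\sqrt{2\eps}$. A bias of that size over $1/\eps$ visits would bring back the $\sqrt T$ rate. The next lemma shows that the bias is in fact linear in $\eps$.

\begin{lemma}[Accurate candidates are safe probes]\label{lem:faithful}
Let $(W,q)$ be $\eps$-accurate. Then $\TV(p,q)\le S\eps$. For every phase vector $\chi$ with $W\chi\ne0$, the outcome law of $W\chi/\|W\chi\|$ is within total variation distance $4S\eps$ of $p$.
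\end{lemma}
\begin{proof}
Let $G=W_*^\dagger W$, so that $\ip{W_*\chi}{W\chi}=\sum_{o,o'}\overline{\chi_o}\chi_{o'}G_{oo'}$. For $o\ne o'$, the pair $(o'-o,\,o'^2-o^2)$ modulo $\ell$ is nonzero and determines $(o,o')$. The functions $\chi\mapsto\overline{\chi_o}\chi_{o'}$ with $o\neq o'$, together with the constant $1$, are therefore orthonormal for uniform $(\alpha,\beta)$. Bessel's inequality gives $\sum_{o\ne o'}|G_{oo'}|^2\le\eps^2$, and hence
\begin{equation}\label{eq:off}
\sum_{o\ne o'}|G_{oo'}|\le S\eps .
\end{equation}

The row sums of $G$ are $W_*^\dagger\ket0=p$. The matrix $\diag(q)-W^\dagger W$ is positive semidefinite and its quadratic form vanishes at $\one$, so it annihilates $\one$. Thus $W^\dagger\ket0=q$, and the column sums of $G$ are $q$. For $B\subseteq\cS$,
\[
p(B)-q(B)=\sum_{o\in B,\,o'\notin B}G_{oo'}-\sum_{o\notin B,\,o'\in B}G_{oo'},
\]
which is at most $S\eps$ by \eqref{eq:off}.

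Now let $u=W_*\chi$, $x=W\chi$, and $\Pi_B=\sum_{o\in B}\Pi_o$. Using the row sums again,
\[
\big|\ip{\Pi_Bu}{x}-p(B)\big|=\Big|\sum_{o\in B}\sum_{o'\ne o}(\overline{\chi_o}\chi_{o'}-1)G_{oo'}\Big|\le2S\eps .
\]
Since $\|x\|\le1$ and $\|\Pi_B(x-u)\|^2\ge0$,
\[
\frac{\|\Pi_Bx\|^2}{\|x\|^2}\ge\|\Pi_Bx\|^2\ge2\re\ip{\Pi_Bu}{x}-\|\Pi_Bu\|^2\ge p(B)-4S\eps .
\]
This holds for every $B$, which proves the second claim.
\end{proof}

\section{Results for Tabular MDPs}\label{sec:upper}

Interferometric UCRL (Algorithm~\ref{alg:main}) runs a separate estimator (Algorithm~\ref{alg:est}) for each state-action pair. An estimator advances only when its pair is visited, and its qubit waits in memory between visits. The parameters are
\[
r=2SN,\quad K=\lfloor\log_2T\rfloor+1,\quad J=\Big\lceil2^{15}r^2\ln\frac{8rKSA}{\delta}\Big\rceil,\quad \eps_k=2^{1-k},\quad L_k=\max\{1,2^{k-3}\}.
\]

\paragraph{Probe selection.} In stage $k$ the estimator holds a set $\cC_k$ of $\eps_k$-accurate candidates. It must test all of them, using only safe probes. The overlap $\ip{W_*\chi}{W\chi}=\sum_o\overline{\chi_o}\bra0\Pi_oW\chi$ is a linear function, denoted by $\lambda$, of the vector $\overline\chi\otimes W\chi\in\CC^{SN}\cong\RR^r$. It is therefore enough to measure $\lambda$ on a well-conditioned basis chosen from
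\[
\cY_k=\{\overline\chi\otimes W\chi:\ \chi\in\cX,\ (W,q)\in\cC_k\}.
\]
Every element of $\cY_k$ describes a probe that is safe by Lemma~\ref{lem:faithful}.

\begin{lemma}[Barycentric spanner, \citealp{ak}]\label{lem:spanner}
Let $\cY\subset\RR^r$ be compact and contain a nonzero vector. Its span has a basis $y_1,\dots,y_m\in\cY$ in which every element of $\cY$ has all coefficients in $[-2,2]$. Such a basis can be computed with $\cO(r^2\log r)$ maximizations of linear functions over $\cY$ and polynomially many arithmetic operations.\footnote{The original statement assumes that $\cY$ spans $\RR^r$. The span can be found first with $\cO(r^2)$ further calls, by optimizing along both signs of each basis vector of the orthogonal complement of the points found so far.}
\end{lemma}

\begin{algorithm}[t]
\caption{Estimator for one state-action pair}\label{alg:est}
\begin{algorithmic}[1]
\FOR{stage $k=0,1,2,\dots$}
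\STATE Publish the width $\eps_k$ and the distribution $q$ of any candidate in $\cC_k$.
\STATE Compute a spanner $y_j=\overline{\chi^j}\otimes x^j$, $j\le m$, of $\cY_k$ (Lemma~\ref{lem:spanner}).
\FOR{$j=1,\dots,m$}
\STATE Run $\mathrm{Probe}(\chi^j,x^j,L_k)$ $J$ times with $X$ and $J$ times with $Y$, with averages $\bar X_j$ and $\bar Y_j$.
\STATE Set $\hat\lambda(y_j)=(\bar X_j+i\bar Y_j)^{1/L_k}$, using the principal root.
\ENDFOR
\STATE Extend $\hat\lambda$ real-linearly to the span of $\cY_k$.
\STATE Let $\cC_{k+1}=\{(W,q)\in\cC_k:\ |1-\hat\lambda(\overline\chi\otimes W\chi)|\le\eps_k/4\text{ for all }\chi\in\cX\}$. If this is empty, keep $\cC_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Optimistic planning.} From the published values $q_{s,a}$ and $\eps_{s,a}$, define
\begin{equation}\label{eq:bellman}
\hT b(s)=\max_{a\in\cA}\Big\{R(s,a)+\sum_oq_{s,a}(o)b(o)+HS\eps_{s,a}\Big\}.
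\end{equation}
The planner tries $g=1,1-\frac1T,\dots,0$ in this order. For each $g$ it starts from $b\equiv H$. While some state violates
\begin{equation}\label{eq:plan}
g+b(s)\le\hT b(s)+1/T,
\end{equation}
it lowers $b$ at that state by $1/T$. It abandons $g$ if an entry of $b$ becomes negative. It returns the first pair $(g,b)$ that is not abandoned. The value $g=0$ always succeeds.

\paragraph{Lazy updating.} The plan is recomputed only when an estimator enters a new stage. The probe lengths double, so this happens $\cO(SA\log T)$ times.

\begin{algorithm}[t]
\caption{Interferometric UCRL}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start one copy of Algorithm~\ref{alg:est} for each pair, and compute $(g,b)$ with the planner.
\FOR{$t=1,\dots,T$}
\STATE Choose an action $a_t$ that attains the maximum in \eqref{eq:bellman} at $s_t$.
\STATE Let the estimator of $(s_t,a_t)$ prepare the register, and pass it the outcome $s_{t+1}$.
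\STATE If this estimator enters a new stage, recompute $(g,b)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/2]$, $\iota=\log(SAN\log_2(2T)/\delta)$, and $\Gamma=S^5N^3A\,\iota\log T$. In every measured environment of dimension $N$ that satisfies Assumption~\ref{ass:span}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} has
\[
\Reg(T)=\cO\big(H\Gamma\log(1/\delta)\big)\qquad\text{and}\qquad\Dist(T)=\cO(\Gamma).
\]
For $\delta=1/T$, it has $\EE\,\Dist(T)=\cO(\Gamma)$ and
\[
\Big|Tg^*-\EE\sum_{t=1}^TR(s_t,a_t)\Big|=\cO(H\Gamma).
\]
It stores $SA$ qubits between steps. Its classical work consists of $\poly(S,A,N,\log T)$ semidefinite programs of size $\poly(S,N,\log T)$ and $\poly(S,A,N,H,T)$ elementary operations, all treated as exact.
\end{theorem}

\begin{proof}
We outline the argument here and give it in full in Appendix~\ref{app:upper}. With high probability, each stage keeps the true candidate and leaves only $\eps_{k+1}$-accurate ones. A visit in stage $k$ then contributes $\cO(S\eps_k)$ to the disturbance and $\cO(HS\eps_k)$ to the error of optimistic planning. The stage lasts $\cO(rJ/\eps_k)$ visits, and each pair has at most $K$ stages. The usual martingale term in the regret could be of order $\sqrt T$. We avoid it by bounding the expected regret after any stopping time and using that the gaps are nonnegative.
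\end{proof}

By Section~\ref{sec:prelim}, the theorem also covers episodic MDPs, with $S$ replaced by $SH$. Every episode is then played to its end. We have not tried to optimize the powers of $S$ and $N$.

\section{Lower Bounds}\label{sec:lower}

The next result shows that the disturbance in Theorem~\ref{thm:upper} cannot be removed, and must grow with $T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $A\ge2$ and $3\le S\le N$. Suppose that an agent with arbitrary quantum memory satisfies
\[
\Pr\big(\Reg(T)\le R_0\ \text{ and }\ \Dist(T)\le D_0\big)\ge0.9
\]
in every measured environment with these $S,A,N$ that satisfies Assumption~\ref{ass:span} with $H=1$. Then
\[
R_0\ge c\,\sqrt{\frac{T}{1+D_0/A}}\;\exp\Big(-\frac{CD_0}{AN}\Big).
\]
\end{theorem}

\begin{proof}
The full proof is in Appendix~\ref{app:lower}. In the hard MDPs only states $0$ and $1$ have positive transition probability. One hidden non-blank direction of the register interferes with the blank state, and the other $N-2$ directions lead to impossible states. The expected number of impossible transitions is controlled by the disturbance. Lemma~\ref{lem:potential} uses this number to bound the weight that the agent can put on the hidden direction. That weight in turn bounds the agent's ability to identify the best action.
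\end{proof}

We note three consequences.
\begin{itemize}[leftmargin=*]
\item With $D_0=\cO(A)$, and in particular with no disturbance, the regret is $\Omega(\sqrt T)$.
\item Fix $S,A,N$ and $\alpha>0$. Regret $T^{1/2-\alpha}$ requires $D_0=\Omega(\alpha AN\log T)$ for large $T$. Theorem~\ref{thm:upper} with $\delta=0.1$ matches this dependence on $T$ up to a factor $\log\log T$.
\item Regret and disturbance cannot both be polylogarithmic in $T$ uniformly in $N$. For $A=2$ and $N=S$, the proof uses the standard oracle and only two transition kernels. So a low-dimensional model of the kernel, such as a linear mixture, does not remove the dependence on $S$ in this protocol.
\end{itemize}

Quantum memory is also necessary. Call an agent \emph{memoryless} if it carries only classical information from one step to the next.

\begin{proposition}\label{prop:memory}
Let $A\ge2$ and $3\le S\le N$. If a memoryless agent has $\Reg(T)\le R_0$ with probability at least $0.9$ in every environment of Theorem~\ref{thm:lower}, then $R_0\ge\sqrt T/40$, whatever its disturbance.
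\end{proposition}
\begin{proof}
This is a standard fidelity argument, given in Appendix~\ref{app:memory}.
\end{proof}

\section{Related Works}

Our planning step follows the optimistic approach to average-reward MDPs \citep{jaksch}, with a span constraint as in \citet{regal} and \citet{scal}. Barycentric spanners are due to \citet{ak}. The quantum literature bears on our results in four ways.

\begin{itemize}[leftmargin=*]
\item Quantum bandits and RL: \citet{wan} obtain logarithmic bandit regret from a reward oracle and its inverse, and \citet{liu} determine the minimax rate for multi-armed bandits in that model. \citet{wang21} assume a quantum generative model. \citet{ganguly23,ganguly25} keep a classical trajectory and supply extra quantum samples alongside each transition. \citet{tavakoli} propose a model with coherent trajectories, and \citet{lumbreras26} study environments with hidden quantum memory.
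\item Estimating measurements: It is known that entangled probes can distinguish and estimate projective measurements beyond the sampling rate \citep{ji06,ji08,puchala}. \citet{zhou} characterize the one-parameter channel families that allow the $1/n$ rate. Lemma~\ref{lem:interfere} is an instance of this effect, and refining an estimate by a constant factor per stage is also a known strategy \citep{hkot}. These works do not require the outcomes to follow the law of a prescribed input. That requirement is the subject of Lemma~\ref{lem:faithful} and Theorem~\ref{thm:lower}. When the candidate comes from a projective measurement, the matrix $G$ in Lemma~\ref{lem:faithful} is a Kirkwood--Dirac quasiprobability \citep{kirkwood,dirac}.
\item Learning with little disturbance: \citet{ltt} learn an unknown pure state with polylogarithmic total disturbance to its copies. There the learner chooses the measurement, and the accuracy follows the sampling rate. Here the measurement is unknown, and the goal is to beat that rate.
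\item Access without inverses: In large dimension, forward queries give no speedup for amplitude estimation or state distinguishing \citep{tw,wcc,goldin}. Our lower bound shares the idea of randomizing the unspecified part of the oracle, and it tracks two runs in the manner of \citet{bbbv}. It applies even in dimension three, where a speedup exists, and bounds the disturbance that the speedup requires.
\end{itemize}

\paragraph{Comparison with \citet{zhong} and \citet{adl}.}
\citet{zhong} use inverse calls and episodic restarts, and assign to each episode the value of a nominal policy. \citet{adl} charge only classical steps and grant additional simulator calls, including inverse calls. Our protocol has none of these, and it charges every call according to the state and action that actually occur. In exchange, our bounds have higher powers of $S$, and we give no counterpart of the linear mixture result of \citet{zhong}. Theorem~\ref{thm:lower} shows that some dependence on $S$ is unavoidable for the standard oracle in this protocol.

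\section{Conclusion}

In tabular MDPs, polylogarithmic regret is possible on a single trajectory whose every state is measured. For fixed problem size with at least three states and two actions, it requires quantum memory and disturbance of order $\log T$, and these suffice up to a factor $\log\log T$. Several questions remain.

\paragraph{Sharper dependence on the problem size.} The optimal disturbance lies between $AN\log T$ and $S^5N^3A\,\iota\log T$, up to constants. We do not know the right polynomial, or whether the factor $\log\log T$ is needed.

\paragraph{Function approximation.} A guarantee for large state spaces needs a model of how the oracle acts on non-blank inputs. It is open which such models allow regret and disturbance independent of $S$ and $N$.

\paragraph{Noise.} Our analysis uses exact projective measurements and qubits that stay coherent between visits. We have not determined the rates when either condition holds only approximately.

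\newpage
\appendix

\section{Additional Discussions}

\paragraph{Stored quantum samples do not give the $1/n$ rate.} The tabular algorithm of \citet{zhong} is described as storing the states $U_{s,a}\ket0$ and $U_{s,a}^{-1}\ket0$ and passing them to amplitude estimation later. Suppose that $U_{s,a}$ is a rotation by $\theta$ or by $\theta+\eta$. Each stored state has overlap $\cos\eta$ between the two cases, so $n$ of them cannot distinguish the cases when $\eta\ll1/\sqrt n$. That algorithm must therefore be read as making calls on non-blank inputs, as ours does.

\paragraph{Scope of the model.} The agent must be able to supply the register on which the transition acts, which is not possible in an ordinary classical environment. The dimension $N$ counts all work registers of the oracle. Theorem~\ref{thm:upper} therefore gives no useful bound for a compiled simulator with a long random seed.

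\section{Proofs for Tabular MDPs}\label{app:upper}

\subsection{Accuracy of the Estimator}

Call stage $k$ \emph{successful} if $|\hat\lambda(y_j)-\lambda(y_j)|\le\eps_k/(8r)$ for all $j\le m$.

\begin{lemma}\label{lem:stage}
Run Algorithm~\ref{alg:est} on an unending sequence of visits to one pair. If stages $0,\dots,k-1$ are successful, then $(W_*,p)\in\cC_k$ and every member of $\cC_k$ is $\eps_k$-accurate. Given any such history, stage $k$ fails with probability at most $\delta/(2KSA)$.
\end{lemma}
\begin{proof}
We prove the first claim by induction. It holds for $k=0$, because $|\ip{W_*\chi}{W\chi}|\le1$ and $\eps_0=2$. If stage $k$ is successful, Lemma~\ref{lem:spanner} gives
\[
|\hat\lambda(y)-\lambda(y)|\le2m\cdot\frac{\eps_k}{8r}\le\frac{\eps_k}4\qquad\text{for all }y\in\cY_k .
\]
The true candidate has $\lambda=1$ for every $\chi$, so it survives. Every survivor has $|1-\lambda|\le\eps_k/2=\eps_{k+1}$ for every $\chi\in\cX$.

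For the second claim, fix $j$ and write $\lambda=\lambda(y_j)$, $L=L_k$, and $Z=\bar X_j+i\bar Y_j$. The first claim gives $|1-\lambda|\le\eps_k$. Each experiment starts with a fresh qubit, so the experiments are independent given the earlier stages. By Lemma~\ref{lem:interfere} and Hoeffding's inequality for the real and imaginary parts,
\[
\Pr\Big(|Z-\lambda^L|>\frac1{64r}\Big)\le4\exp\Big(-\frac{J}{2^{15}r^2}\Big)\le\frac{\delta}{2rKSA}.
\]
Suppose that $|Z-\lambda^L|\le1/(64r)$. We claim that $|Z^{1/L}-\lambda|\le8\eps_k|Z-\lambda^L|$. If $L=1$, this holds because $\eps_k\ge1/4$. Otherwise $L\eps_k=1/4$. Then $|\lambda^L-1|\le e^{1/4}-1<0.3$, so both $\lambda^L$ and $Z$ lie in the disc $|z-1|\le1/2$. On this disc the derivative of the principal root $z^{1/L}$ has modulus at most $2/L=8\eps_k$. Also $L|\arg\lambda|\le L\pi\eps_k/2<\pi$, so the principal root of $\lambda^L$ is $\lambda$. This proves the claim. A union bound over $j\le m\le r$ finishes the proof.
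\end{proof}

In Algorithm~\ref{alg:main}, the outcomes also determine when each pair is visited. This does not affect Lemma~\ref{lem:stage}, for the following reason. Each estimator acts only on its own qubit and uses only its own record. Given the global record, the qubits are thus in a product state, and the law of what is recorded at a visit depends only on the earlier record of the visited pair. Consequently, the run has the same law as one in which an infinite record is drawn in advance for each pair, independently, and revealed one visit at a time. Apply Lemma~\ref{lem:stage} to these records. With probability at least $1-\delta/2$, stages $0,\dots,K-1$ of every pair are successful. Call this event $\mathcal E$.

\subsection{Number of Stages and Total Width}

Stage $k$ takes between $2JL_k$ and $2rJL_k$ visits. In particular, stage $k\ge1$ starts only after at least $2JL_{k-1}\ge2^k$ visits. Only stages $0,\dots,K-1$ can therefore start within $T$ steps, and the run splits into at most $SAK$ intervals with a fixed plan.

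Let $e_t$ be the width published by $(s_t,a_t)$ at step $t$. Since $L_k\eps_k\le2$, every run satisfies
\begin{equation}\label{eq:width}
\sum_{t=1}^Te_t\le\Xi:=4rJKSA,\qquad\text{and}\qquad S\,\Xi=\cO(\Gamma).
\end{equation}

Let $I_t$ indicate that all stages completed before step $t$ were successful. For a fixed environment, $I_t$ is $\cF_t$-measurable and nonincreasing in $t$, and it equals $1$ for all $t\le T$ on $\mathcal E$. When $I_t=1$, Lemmas~\ref{lem:interfere}, \ref{lem:faithful} and~\ref{lem:stage} give
\begin{equation}\label{eq:good}
\TV\big(q_{s,a},P(\cdot\mid s,a)\big)\le S\eps_{s,a}\ \text{ for all }(s,a),\qquad\TV\big(Q_t,P(\cdot\mid s_t,a_t)\big)\le4Se_t .
\end{equation}

\subsection{Optimism}

\begin{lemma}\label{lem:optimism}
If $I_t=1$, the plan $(g,b)$ used at step $t$ satisfies $g\ge g^*-1/T$.
\end{lemma}
\begin{proof}
The operator $\hT$ is monotone, and \eqref{eq:good} gives $\hT b^*\ge g^*+b^*$. Consider a trial value $g\le g^*$. We show that $b\ge b^*$ throughout this trial. It holds at the start. If $b(s)$ is about to be lowered, then
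\[
b(s)-1/T>\hT b(s)-g\ge\hT b^*(s)-g^*\ge b^*(s).
\]
Since $b^*\ge0$, no trial value $g\le g^*$ is abandoned.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Disturbance.} On $\mathcal E$, \eqref{eq:width} and \eqref{eq:good} give $\Dist(T)\le4S\,\Xi$.

\medskip\noindent\textbf{Regret.} Let $b_t$ be the function $b$ used at step $t$. It takes values in $[0,H]$, so $u_t=b_t-b^*$ takes values in $[-H,H]$. Suppose that $I_t=1$. By \eqref{eq:plan}, the choice of $a_t$, Lemma~\ref{lem:optimism}, and the first part of \eqref{eq:good},
\[
g^*-R(s_t,a_t)\le2/T+2HSe_t+Pb_t(s_t,a_t)-b_t(s_t).
\]
Add $b^*(s_t)-Pb^*(s_t,a_t)$ to both sides. By the second part of \eqref{eq:good}, replacing $P$ by $Q_t$ in $Pu_t$ costs at most $8HSe_t$. Hence
\begin{equation}\label{eq:step}
\gap(s_t,a_t)\le2/T+10HSe_t+\EE[u_t(s_{t+1})\mid\cF_t]-u_t(s_t).
\end{equation}
Let $\tau$ be a stopping time. Multiply \eqref{eq:step} by $I_t\one\{t\ge\tau\}$, sum over $t\le T$, and condition on $\cF_\tau$. The steps with $t\ge\tau$ and $I_t=1$ are consecutive. The terms $u_t(s_{t+1})-u_t(s_t)$ therefore telescope to at most $2H$ on each of at most $SAK$ intervals. This gives
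\begin{equation}\label{eq:remaining}
\EE\Big[\sum_{t=\tau}^TI_t\,\gap(s_t,a_t)\ \Big|\ \cF_\tau\Big]\le B_0:=2+10HS\,\Xi+2HSAK=\cO(H\Gamma).
\end{equation}

Cut the sum $\sum_tI_t\,\gap(s_t,a_t)$ into consecutive blocks, closing a block as soon as its sum reaches $2B_0$. Each term lies in $[0,B_0]$, so each block has sum less than $3B_0$. By \eqref{eq:remaining} and Markov's inequality, each block is closed with conditional probability at most $1/2$. The total therefore exceeds $3B_0n$ with probability at most $2^{-n}$. Taking $n=\lceil\log_2(2/\delta)\rceil$ and intersecting with $\mathcal E$ proves the high-probability bounds.

\medskip\noindent\textbf{Collected reward.} Accounting for the complement of $\mathcal E$, we have $\EE\,\Reg(T)\le B_0+\delta T(H+1)/2$ and $\EE\,\Dist(T)\le4S\,\Xi+\delta T/2$. Set $\delta=1/T$ and apply Lemma~\ref{lem:reward}.

\medskip\noindent\textbf{Resources.} Each estimator holds one qubit. The constraint $W^\dagger W\preceq\diag(q)$ is equivalent to
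\[
\begin{pmatrix}\diag(q)&W^\dagger\\ W&I\end{pmatrix}\succeq0,
\]
and each stage adds at most $4S^2$ second-order cone constraints. For fixed $\chi$, the vector $\overline\chi\otimes W\chi$ is linear in $W$. A linear maximization over $\cY_k$ thus takes at most $4S^2$ semidefinite programs of size $\poly(S,N,K)$. The planner tries at most $T+1$ values of $g$, each with at most $S(HT+1)$ updates. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Hard Instances}

Let $n=N-2$. Let $O_\theta$ rotate the plane of $\ket0,\ket1$ by the angle $\theta$ and fix the other basis vectors. For a unitary $V$ on the span of $\ket1,\dots,\ket{N-1}$, put
\[
U_{\theta,V}=O_\theta\,(1\oplus V),\qquad\text{so that}\qquad U_{\theta,V}\ket0=\cos\theta\,\ket0+\sin\theta\,\ket1 .
\]
In every state, action $a$ applies $U_{\theta_a,V_a}$ and measures in the standard basis. Result $i$ leads to state $\min\{i,S-1\}$. The $n$ results $i\ge2$ are called \emph{forbidden}, since they have probability zero on a blank input. The reward is $R(s,a)=\one\{s=1\}$. Assumption~\ref{ass:span} holds with $H=1$ and $b^*(s)=\one\{s=1\}$, and
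\[
\gap(s,a)=\max_{a'}\sin^2\theta_{a'}-\sin^2\theta_a .
\]

Let $0<\Delta\le1/10$. In the \emph{baseline}, $\theta_1=\pi/4+\Delta$ and all other angles are $\pi/4$. In \emph{alternative $j$}, for $j\ge2$, the angle $\theta_j$ is changed to $\pi/4+2\Delta$. In the baseline, each action other than $1$ has gap $\frac12\sin2\Delta\ge\Delta/2$. In an alternative, action $1$ has gap $\cos3\Delta\sin\Delta\ge\Delta/2$. Let $\mathcal G$ be the event that action $1$ is played fewer than $T/2$ times. Then
\begin{equation}\label{eq:test}
\Reg(T)<T\Delta/4\quad\text{implies}\quad
\begin{cases}\mathcal G\text{ fails}&\text{in the baseline},\\ \mathcal G\text{ holds}&\text{in an alternative}.\end{cases}
\end{equation}

\subsection{A Potential Function}

Consider any quantum algorithm that makes $T$ forward calls to $U_{\theta,V}$, where $V$ is Haar random. Purify its measurements, so that the operations between calls are isometries that do not depend on $\theta$ or $V$. Its state is then a vector-valued polynomial in the entries of $V$, with no conjugate entries. From now on, norms and inner products include the average over $V$. Homogeneous parts of different degrees are orthogonal, because the Haar measure is invariant under $V\mapsto e^{i\alpha}V$.

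Write the part of degree $m$ just before call $t$ as $\ket0\otimes z_{t,m}+f_{t,m}$, where the query register of $f_{t,m}$ is orthogonal to $\ket0$. The operator $1\oplus V$ fixes the first term. It maps the second to a vector of degree $m+1$, which we write as
\[
Vf_{t,m}=\ket1\otimes u_{t,m}+\sum_{i=2}^{N-1}\ket i\otimes v_{t,m,i}.
\]
Since $O_\theta$ fixes $\ket i$ for $i\ge2$, the expected number of forbidden results is $\sum_{t,m,i}\|v_{t,m,i}\|^2$.

\begin{lemma}\label{lem:potential}
If the expected number of forbidden results is at most $B$, then
\[
\sum_{t,m}\frac{\|u_{t,m}\|^2}{m+1}\le\frac{4B}n .
\]
\end{lemma}
\begin{proof}
For $i=2,\dots,N-1$, define the derivations
\[
E_i=\sum_cV_{1c}\frac{\partial}{\partial V_{ic}},\qquad F_i=\sum_cV_{ic}\frac{\partial}{\partial V_{1c}} .
\]
They preserve degree, and they are adjoint to each other. To see the latter, put $D_Xf(V)=\frac{d}{ds}f(e^{sX}V)\big|_{s=0}$ for a matrix $X$. By Haar invariance, $D_X$ is skew-adjoint when $X$ is skew-Hermitian. On our polynomials $D_X$ is complex-linear in $X$, so $D_X^\dagger=D_{X^\dagger}$ for all $X$. Finally, $E_i=D_{\ket i\bra1}$ and $F_i=D_{\ket1\bra i}$.

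The commutator $E_iF_i-F_iE_i$ is self-adjoint, and it multiplies a monomial by its degree in row $1$ minus its degree in row $i$. Hence, for $u$ homogeneous of degree $m+1$,
\begin{equation}\label{eq:comm}
\|F_iu\|^2\le\|E_iu\|^2+(m+1)\|u\|^2 .
\end{equation}

Fix $t,m$ and drop these indices. The product rule gives $E_i(Vf)=VE_if+\ket i\otimes u$. Since $V$ is unitary,
\[
\|E_if\|^2=\|E_i(Vf)-\ket i\otimes u\|^2=\|E_i(Vf)\|^2-2\re\ip{E_iv_i}{u}+\|u\|^2 .
\]
By adjointness, \eqref{eq:comm}, and $\|E_iu\|\le\|E_i(Vf)\|$,
\[
2\re\ip{E_iv_i}{u}\le2(m+1)\|v_i\|^2+\frac{\|F_iu\|^2}{2(m+1)}
\le2(m+1)\|v_i\|^2+\frac{\|E_i(Vf)\|^2}{2(m+1)}+\frac{\|u\|^2}2 .
\]
Combine the two displays and divide by $m+1$. Since $\frac1{m+1}\big(1-\frac1{2(m+1)}\big)\ge\frac1{m+2}$, we get
\begin{equation}\label{eq:drift}
\frac{\|E_i(Vf)\|^2}{m+2}-\frac{\|E_if\|^2}{m+1}\le2\|v_i\|^2-\frac{\|u\|^2}{2(m+1)} .
\end{equation}

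For a state $\psi$ with homogeneous parts $\psi_m$, define
\[
\Phi(\psi)=\sum_{i=2}^{N-1}\sum_m\frac{\|E_i\psi_m\|^2}{m+1}.
\]
Isometries that do not depend on $V$ commute with $E_i$ and preserve degree, so they leave $\Phi$ unchanged. The blank and non-blank parts of the query register contribute separately to $\Phi$. The change in $\Phi$ at call $t$ is therefore the sum over $i$ and $m$ of the left side of \eqref{eq:drift}. The potential starts at zero and ends nonnegative. Summing over $t$ gives $0\le2B-\frac n2\sum_{t,m}\|u_{t,m}\|^2/(m+1)$.
\end{proof}

\subsection{Testing with Few Forbidden Results}

\begin{lemma}\label{lem:testing}
Let $B\ge1$, $\Lambda=8Be^{100B/n}$, and $|\theta-\theta'|\le1/(20\sqrt{T\Lambda})$. Suppose that an algorithm as above has at most $B$ forbidden results in expectation, under both $\theta$ and $\theta'$. Then its acceptance probabilities under $\theta$ and $\theta'$, averaged over $V$, differ by less than $2/3$.
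\end{lemma}
\begin{proof}
Consider either angle. At call $t$, the squared norm of the part of degree greater than $m$ increases by exactly $\|f_{t,m}\|^2$. Its final value is thus $\phi_m=\sum_t\|f_{t,m}\|^2$, and this is nonincreasing in $m$. Define $M\geq n$ by $M+1=\lfloor(n+1)e^{100B/n}\rfloor$. Since $\|f_{t,m}\|^2=\|u_{t,m}\|^2+\sum_i\|v_{t,m,i}\|^2$, Lemma~\ref{lem:potential} gives
\[
\phi_M\cdot\frac{100B}n\le\phi_M\ln\frac{M+2}{n+1}\le\sum_{m=n}^M\frac{\phi_m}{m+1}\le\frac{4B}n+\frac B{n+1}\le\frac{5B}n .
\]
Together with a second use of Lemma~\ref{lem:potential}, this yields
\begin{equation}\label{eq:trunc}
\phi_M\le\frac1{20},\qquad\sum_t\sum_{m\le M}\|u_{t,m}\|^2\le(M+1)\frac{4B}n\le\Lambda .
\end{equation}

Mark the run under $\theta'$ by primes, and let $\eta=\theta'-\theta$. We follow the inner product of the parts of degree at most $M$ in the two runs. It starts at $1$, and the operations between calls preserve it. Call $t$ changes it in two ways.

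First, $1\oplus V$ moves $f_{t,M}$ and $f'_{t,M}$ to degree $M+1$, and otherwise preserves the inner product. The change is at most $\frac12(\|f_{t,M}\|^2+\|f'_{t,M}\|^2)$. By \eqref{eq:trunc}, these changes sum to at most $1/20$.

Second, the two runs apply different rotations, with
\[
O_\theta^\dagger O_{\theta'}-I=(\cos\eta-1)\big(\ket0\bra0+\ket1\bra1\big)+\sin\eta\,\big(\ket1\bra0-\ket0\bra1\big).
\]
At this point the $\ket1$-component of the truncated state has norm $w_t$, where $w_t^2=\sum_{m<M}\|u_{t,m}\|^2$. The change is at most $\eta^2/2+|\eta|(w_t+w'_t)$. By Cauchy--Schwarz and \eqref{eq:trunc}, these changes sum to at most
\[
T\eta^2/2+2|\eta|\sqrt{T\Lambda}\le1/800+1/10 .
\]

At the end, the parts of degree greater than $M$ contribute at most $1/20$ in modulus. The inner product of the two full final states therefore has modulus greater than $3/4$. They are unit vectors in the Hilbert space of square-integrable vector-valued functions of $V$, and the averaged acceptance probability is the expectation of a fixed projector on this space. The two probabilities thus differ by at most $\sqrt{1-9/16}<2/3$.
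\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put
\[
\kappa=\frac{10D_0}{A-1},\qquad B=\kappa+1,\qquad\Lambda=8Be^{100B/n},\qquad\Delta=\frac1{40\sqrt{T\Lambda}},
\]
and suppose for contradiction that $R_0<T\Delta/4$. Draw $V_1,\dots,V_A$ independently from the Haar measure. The agent's guarantee holds for every draw, so it holds on average.

We first choose an action with few forbidden results in the baseline. Let $d_t$ be the $t$-th term of the disturbance. It is $\cF_t$-measurable for each fixed environment, and it bounds the conditional probability of a forbidden result at step $t$. Let $n_a$ count the forbidden results of action $a$ at steps $t$ with $d_1+\dots+d_t\le D_0$. Then $\EE\sum_an_a\le D_0$, so some $j\ge2$ has $\EE\,n_j\le D_0/(A-1)$. Markov's inequality gives $\Pr(n_j>\kappa)\le0.1$. This is also true for $D_0=0$, since then $n_j=0$ almost surely. On the event $\Dist(T)\le D_0$, the count $n_j$ includes all forbidden results of action $j$.

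We now build a test for the angle of the oracle $U_{\theta_j,V_j}$. The test simulates the agent and the other actions. At steps with $a_t\ne j$, it makes a dummy call on a blank register. If action $j$ produces more than $\kappa$ forbidden results, the test accepts and makes only blank calls from then on. Otherwise it accepts exactly when $\mathcal G$ holds. It makes $T$ calls and never has more than $B$ forbidden results, whatever the angle.

By \eqref{eq:test}, the test accepts with probability at most $0.1+0.1$ in the baseline, and with probability at least $0.9$ in alternative $j$. The two angles differ by $2\Delta=1/(20\sqrt{T\Lambda})$, so this contradicts Lemma~\ref{lem:testing}. Hence
\[
R_0\ge\frac{T\Delta}4=\frac{\sqrt T}{160\sqrt{8B}}\,e^{-50B/n}.
\]
Finally, $A-1\ge A/2$ and $n\ge\max\{1,N/3\}$. So $B\le20(1+D_0/A)$ and $B/n\le1+60D_0/(AN)$, which gives the stated bound. \qed

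\subsection{Proof of Proposition~\ref{prop:memory}}\label{app:memory}

Compare the baseline with alternative $2$, taking all $V_a=I$ and $\Delta=1/(10\sqrt T)$. Given the same classical record, a memoryless agent prepares the same state in both. Purify this state. After the call, the two states have an inner product with real part at least $\cos2\Delta$. Measurement cannot decrease fidelity, so the two laws of the next entry of the record have Bhattacharyya coefficient at least $\cos2\Delta$. By induction on the steps, the laws of the complete record have coefficient at least $\cos^T(2\Delta)\ge1-2T\Delta^2=0.98$. Their total variation distance is then at most $\sqrt{1-0.98^2}<0.2$. If $R_0<T\Delta/4$, then \eqref{eq:test} makes the probabilities of $\mathcal G$ differ by at least $0.8$. Hence $R_0\ge T\Delta/4=\sqrt T/40$. \qed

\end{document}
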